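# Portfolio Choice via Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short, self-contained proofs of the main results in He and Zhou's quantile theory of portfolio choice. For a positive, integrable and atomless pricing kernel, Yaari's dual model is solved by comparing value with price on each level set of the terminal wealth and integrating. No rearrangement theorem, quantile reformulation or Lagrangian relaxation is needed to find the optimum. Under He and Zhou's smoothness and unimodality assumptions we recover their digital solution, its uniqueness and strong duality, and we correct their statement in a boundary case where the optimum is riskless. We also prove their mutual fund theorem by one projection and the heat equation. Like the original, it requires deterministic coefficients, a portfolio cone with closed image under the transposed volatility, and an atomless minimal pricing kernel.

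**Key Words.** Portfolio choice, level set, Yaari's dual theory, probability distortion, Neyman–Pearson lemma, mutual fund theorem.

## 1 Introduction

Portfolio choice with distorted probabilities lies outside the reach of the usual dynamic programming and convex duality methods. The standard remedy goes back to Dybvig (1988) and was developed by Schied (2004), Carlier and Dana (2006) and Jin and Zhou (2008). One shows by rearrangement that an optimal wealth decreases with the pricing kernel, and then optimises over quantile functions.

He and Zhou (2011), henceforth HZ, made this into a general theory. Their principal solved problem is the dual model of Yaari (1987), and we take its solution, their Theorem 3, as the main theorem. Their proof quotes a rearrangement theorem, passes to quantiles, solves a Lagrangian problem for every multiplier, closes the duality gap and returns to the wealth. Their other headline result, the mutual fund theorem, applies a quoted attainability theorem both in the given market and in a fictitious one.

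Later work has shortened the optimisation over quantiles. Xu (2016) does so for rank-dependent utility. Yaari's model is treated in generality by Rüschendorf and Vanduffel (2020), He and Jiang (2021), and Boudt, Dragun and Vanduffel (2022), which are the closest works to ours. They first reduce to monotone payoffs and then solve a linear problem over monotone functions, whose solution is a step maximising a value-to-price ratio. That ratio is therefore not new here. (We describe these three papers from their abstracts and from memory, not from a line-by-line comparison.)

The point of this paper is that the reduction can be omitted. Let $w$ be the distortion and $\rho$ the pricing kernel. If $w(P(A))\le\lambda E[\rho\mathbf 1_A]$ for all events $A$, then for every $X\ge0$, monotone in $\rho$ or not,

$$\int_0^\infty w(P(X>t))\,dt\le\lambda\int_0^\infty E[\rho\mathbf 1_{\{X>t\}}]\,dt=\lambda E[\rho X].$$

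A one-line identity gives the best $\lambda$ and the events attaining it. The earlier route in effect slices twice, once to justify rearrangement and once to decompose a monotone function into steps. We slice once, and obtain the value, the optimiser and its uniqueness together. The argument also shows that Theorem 3 of HZ needs an extra case, in which their threshold equation has no root.

For the mutual fund theorem we construct the two-fund strategy directly, which removes both the quoted attainability theorem and the fictitious market. Related results are due to Khanna and Kulldorff (1999) for nondecreasing utilities and to Armstrong (2018) for monotone preferences in complete markets. Schachermayer, Sîrbu and Taflin (2009) tie such theorems to the replication of options on the numéraire portfolio.

The tools are classical. Lemma 1 is the Neyman–Pearson lemma, used for goal reaching by Föllmer and Leukert (1999). Integration over level sets is the device behind the Hardy–Littlewood inequality (Lieb and Loss 2001) and the coarea proof of the Sobolev inequality (Federer and Fleming 1960). The projection in Section 4 belongs to constrained duality theory (Cvitanić and Karatzas 1992; Karatzas and Shreve 1998, Chapter 6). That increasing payoffs have nonnegative deltas is also well known (Bergman, Grundy and Wiener 1996).

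Section 2 prices level sets, and Section 3 solves the goal-reaching and Yaari models. Sections 4 and 5 treat the incomplete market and the mutual fund theorem, and Section 6 concludes. Our Theorems 1–5 correspond to those with the same numbers in the version of HZ dated 4 March 2010.

## 2 Pricing by Level Sets

### 2.1 The pricing kernel

In Sections 2 and 3 the price of a terminal wealth $X$ is $E[\rho X]$, and the market enters only through $\rho$.

**Assumption 1** *$\rho>0$ a.s., $E\rho<\infty$, and $\rho$ has no atom.*

Let $F$ be the distribution function of $\rho$, let $q(p):=\inf\{x:F(x)\ge p\}$ for $0<p<1$, and let $\bar\rho:=\operatorname{ess\,sup}\rho$. Then $U:=F(\rho)$ is uniform and $\rho=q(U)$ a.s. For $0\le p\le1$ put

$$A_p:=\{U<p\},\qquad L(p):=E[\rho\mathbf 1_{A_p}]=\int_0^p q(s)\,ds .$$

Thus $P(A_p)=p$, and $A_p=\{\rho<q(p)\}$ for $0<p<1$. The function $L$ is continuous and increases strictly from $0$ to $E\rho$.

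### 2.2 The cheapest event

**Lemma 1** *Under Assumption 1, if $P(A)=p$ then $E[\rho\mathbf 1_A]\ge L(p)$, with equality if and only if $A=A_p$ a.s.*

*Proof.* The cases $p=0,1$ are trivial. Otherwise put $c=q(p)$. Since $A$ and $A_p$ have equal probability,

$$E[\rho\mathbf 1_A]-L(p)=E\big[(\rho-c)(\mathbf 1_A-\mathbf 1_{A_p})\big]=E\big[|\rho-c|\,\mathbf 1_{A\triangle A_p}\big],$$

and $\rho\ne c$ a.s. ∎

Every $X\ge0$ equals $\int_0^\infty\mathbf 1_{\{X>t\}}dt$, so Tonelli's theorem gives

$$E[\rho X]=\int_0^\infty E[\rho\mathbf 1_{\{X>t\}}]\,dt. \tag{1}$$

### 2.3 Anti-comonotonicity

This subsection is needed only for Section 5. Let $\mathbb G$ be the set of left-continuous quantile functions of random variables bounded from below, and let $\mathcal X(y)$ be the set of lower bounded terminal wealths attainable from initial wealth $y$. Consider two properties, both of which hold in a complete market:

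(a) $E[\rho X]\le y$ for every $X\in\mathcal X(y)$.

(b) If $G\in\mathbb G$ and $y:=E[\rho G(1-U)]<\infty$, then $G(1-U)\in\mathcal X(y)$.

Call $X\in\mathcal X(y)$ *feasible from $y$* if it meets the agent's other constraints. The next assumption is law invariance together with Assumption 3 of HZ.

**Assumption 2** *The criterion $J(X)$ and the other constraints depend only on the law of $X$. If $X$ is feasible from $y$ and $y'>y$, then $J(X')>J(X)$ for some $X'$ feasible from $y'$.*

**Proposition 1** *Suppose Assumptions 1 and 2 and properties (a) and (b) hold. If $X$ is optimal for initial wealth $x_0$ and has quantile function $G$, then $X=G(1-U)$ a.s. and $E[\rho X]=x_0$.*

*Proof.* Put $\tilde X=G(1-U)$. Since $G(z)>t$ if and only if $z>P(X\le t)$, we have $\{\tilde X>t\}=A_{P(X>t)}$ a.s. So $\tilde X$ has the law of $X$. Lemma 1 and (1), applied after adding a constant to both variables, together with (a), give

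$$y:=E[\rho\tilde X]\le E[\rho X]\le x_0 .$$

By (b), $\tilde X$ is feasible from $y$, and $J(\tilde X)=J(X)$. Assumption 2 and optimality rule out $y<x_0$. Hence Lemma 1 holds with equality at almost every level $t$, and

$$E|X-\tilde X|=\int_{\mathbb R} P\big(\{X>t\}\triangle\{\tilde X>t\}\big)\,dt=0.\qquad∎$$

## 3 Solutions

Assumption 1 is in force throughout this section, and $x_0>0$. A wealth $X$ is feasible if $X\ge0$ and $E[\rho X]\le x_0$. Every optimal or approximating wealth below spends the whole budget, so the results also hold for the equality constraint used by HZ.

### 3.1 Goal-reaching model

**Theorem 1** *Let $x_0<bE\rho$, and define $p^*$ by $bL(p^*)=x_0$. The unique feasible maximiser of $P(X\ge b)$ is $b\mathbf 1_{\{\rho\le q(p^*)\}}$, and the optimal value is $p^*$.*

*Proof.* For feasible $X$ and $A=\{X\ge b\}$,

$$bL(P(A))\le bE[\rho\mathbf 1_A]\le E[\rho X]\le bL(p^*).$$

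So $P(A)\le p^*$. Equality holds exactly when $A=A_{p^*}$ and $X=b\mathbf 1_A$ a.s. ∎

### 3.2 Yaari's dual model

Let $w:[0,1]\to[0,1]$ be nondecreasing, with $w(0)=0$ and $w(1)=1$. The problem is to maximise

$$V(X):=\int_0^\infty w(P(X>t))\,dt \tag{2}$$

over feasible $X$. Write $v(x_0)$ for the supremum, and set

$$R(p):=\frac{w(p)}{L(p)}\quad(0<p\le1),\qquad \lambda^*:=\sup R\in(0,\infty].$$

**Theorem 2** *We have $v(x_0)=\lambda^*x_0$. If $R$ has a unique maximiser $p^*$, then $X^*=x_0\mathbf 1_{A_{p^*}}/L(p^*)$ is the unique optimal wealth.*

*Proof.* The wealth $x_0\mathbf 1_{A_p}/L(p)$ is feasible and has value $x_0R(p)$. Hence $v(x_0)\ge\lambda^*x_0$, and we may assume $\lambda^*<\infty$. For feasible $X$ put $p_t=P(X>t)$. By Lemma 1,

$$w(p_t)\le\lambda^*L(p_t)\le\lambda^*E[\rho\mathbf 1_{\{X>t\}}]. \tag{3}$$

Integrating and using (1) gives $V(X)\le\lambda^*E[\rho X]\le\lambda^*x_0$.

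Suppose $p^*$ is the unique maximiser and $X$ is optimal. Then the budget binds, and both inequalities in (3) are equalities for a.e. $t$. The first forces $p_t\in\{0,p^*\}$, and the second forces $\{X>t\}=A_{p_t}$ a.s. So $X=\int_0^\infty\mathbf 1_{\{X>t\}}dt$ is a.s. a constant multiple of $\mathbf 1_{A_{p^*}}$, and the budget fixes the constant. ∎

This solves the optimisation problem. It remains to express $p^*$ and $\lambda^*$ in the terms used by HZ, under their Assumptions 6 and 7, which we now state.

**Assumption 3** *$w$ is continuous and strictly increasing on $[0,1]$, and continuously differentiable on $(0,1)$.*

**Assumption 4** *The function $M(z):=w'(1-z)/q(1-z)$ is continuous on $(0,1)$. For some $z_0\in(0,1)$, it is strictly increasing on $(0,z_0)$ and strictly decreasing on $(z_0,1)$.*

Under Assumption 3 alone, $R(p)$ is a weighted average of $w'/q$ over $(0,p)$, and $R\le1/L(\varepsilon)$ on $[\varepsilon,1]$. So $v(x_0)=\infty$ if $w'/q\to\infty$ at $0$, and $v(x_0)<\infty$ if $w'/q$ is bounded near $0$. This is the well-posedness theorem of HZ.

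For $\lambda>0$ write $f_\lambda(z):=w'(1-z)-\lambda q(1-z)$. HZ define

$$v_\lambda(x_0):=\lambda x_0+\sup_{G\in\mathbb G,\;G(0+)\ge0}\int_0^1G(z)f_\lambda(z)\,dz,$$

$$h(\lambda):=\int_0^1[f_\lambda(z)]_+\,dz-\int_{z_0}^1[f_\lambda(z)]_-\,dz,$$

$$\varphi(x):=xw(F(x))-w'(F(x))\int_0^xs\,dF(s).$$

**Theorem 3** *Suppose Assumptions 1, 3 and 4 hold.*

(i) *$\lambda^*$ is finite and is the unique root of $h$, and $v(x_0)=\inf_{\lambda>0}v_\lambda(x_0)=\lambda^*x_0$.*

(ii) *If $M(0+)E\rho<1$, then $\varphi$ has a unique root $c$ in $(q(1-z_0),\bar\rho)$. The unique optimal wealth is $X^*=b^*\mathbf 1_{\{\rho\le c\}}$, where $b^*=x_0/E[\rho\mathbf 1_{\{\rho\le c\}}]$.*

(iii) *If $M(0+)E\rho\ge1$, then $\varphi$ has no root in that interval. The unique optimal wealth is the constant $x_0/E\rho$.*

*Proof.* Put $\mu(p)=M(1-p)$ and $p_0=1-z_0$. Then $w'=\mu q$, and $\mu$ strictly increases up to $p_0$ and strictly decreases afterwards. In particular $\mu>0$, so $q=w'/\mu$ is continuous. As $F(q(p))=p$, the function $q$ maps $(p_0,1)$ bijectively onto $(q(p_0),\bar\rho)$. Define

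$$\psi(p):=w(p)-\mu(p)L(p)=\int_0^p(\mu(s)-\mu(p))\,q(s)\,ds .$$

Direct substitution gives

$$R'=-q\psi/L^2,\qquad \varphi(q(p))=q(p)\psi(p). \tag{4}$$

The continuous function $\psi$ is negative on $(0,p_0]$. It is strictly increasing on $[p_0,1)$, since for $p_0\le p<p'<1$,

$$\psi(p')-\psi(p)=\int_p^{p'}(\mu(s)-\mu(p'))\,q(s)\,ds+(\mu(p)-\mu(p'))L(p)>0 .$$

Also $\psi(1-)=1-M(0+)E\rho$. So in case (ii) $\psi$ has exactly one zero $p^*$, which lies in $(p_0,1)$. In case (iii) it has none, and we put $p^*=1$. By (4) and the continuity of $R$ on $(0,1]$, $p^*$ is the unique maximiser of $R$. Theorem 2 and (4) now give (ii), with $c=q(p^*)$, and (iii).

For (i), substitute $p=1-z$ and use that $\mu$ decreases on $(p_0,1)$:

$$h(\lambda)=\int_0^{p_0}(\mu-\lambda)q\,dp+\int_{p_0}^1(\mu-\lambda)_+\,q\,dp=\max_{p_0\le p\le1}\,[w(p)-\lambda L(p)].$$

This is strictly decreasing in $\lambda$ and vanishes at $\lambda^*=R(p^*)$.

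Finally, let $G\ge0$ be a quantile function, and let $p_t$ be the length of the interval $\{G>t\}$. Then

$$\int_0^1Gf_\lambda\,dz=\int_0^\infty[w(p_t)-\lambda L(p_t)]\,dt .$$

Fubini's theorem applies, possibly with infinite values, because $f_\lambda$ is integrable and has constant sign near $1$, while $G$ is bounded on each $(0,1-\varepsilon]$. For $\lambda\ge\lambda^*$ the right side is at most $0$, with equality at $G=0$, so $v_\lambda(x_0)=\lambda x_0$. For $\lambda<\lambda^*$, take $G=b\mathbf 1_{(1-p^*,1]}$ and let $b\to\infty$ to get $v_\lambda(x_0)=\infty$. ∎

The quantile problem of HZ is (2) restricted to wealths $G(1-U)$. These include $X^*$, so it has the same value and the same solution.

HZ assert the conclusion of (ii) without the condition $M(0+)E\rho<1$. The condition holds whenever $\bar\rho=\infty$ and $w'$ is bounded near $1$, as in their example. The following shows that it cannot be dropped.

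**Example 1** Let $\rho$ be lognormal and put $w(p)=\gamma\int_0^p(1-|s-p_0|)\,q(s)\,ds$, where $\gamma$ is chosen so that $w(1)=1$. Assumptions 3 and 4 hold with $z_0=1-p_0$, and $M(0+)=\gamma p_0$. As $p_0\uparrow1$ we have $1/\gamma\to\int_0^1sq(s)\,ds<E\rho$. So case (iii) occurs for $p_0$ close to $1$.

## 4 Incomplete Market

Let $W$ be an $n$-dimensional Brownian motion on $[0,T]$, with its augmented filtration $(\mathcal F_t)$. The bank account is $S_0(t)=\exp\int_0^tr(s)\,ds$. There are $m$ stocks, with excess return vector $B(t)$ and $m\times n$ volatility matrix $\sigma(t)$. Let $K\subset\mathbb R^m$ be a closed convex cone.

A portfolio is a progressively measurable $K$-valued process $\pi$ with $\int_0^T(|\sigma^\top\pi|^2+|B^\top\pi|)\,dt<\infty$ a.s. Its discounted wealth $\bar x=x/S_0$ follows

$$d\bar x=S_0^{-1}\big(B^\top\pi\,dt+\pi^\top\sigma\,dW\big),$$

and is required to be bounded below by a constant.

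**Assumption 5** *The coefficients $r,B,\sigma$ are deterministic and measurable, and $r$ is integrable. The cone $\sigma(t)^\top K$ is closed for a.e. $t$. There is a deterministic $\theta_0\in L^2([0,T];\mathbb R^n)$ with $\sigma\theta_0=B$ a.e.*

This follows from Assumptions 1, 8 and 9 of HZ, since almost every path of their process $\theta_0$ will serve.

Let $\hat\theta(t)$ be the point of $\sigma(t)^\top K$ nearest to $\theta_0(t)$, and write $\hat\theta=\sigma^\top\kappa$ with $\kappa(t)\in K$ measurable. The choice of $\kappa$ uses a standard selection theorem: if a function is measurable in $t$, continuous in $k$, and attains its minimum over a closed set of $k$, then it has a measurable minimiser (Rockafellar and Wets 1998, Theorem 14.37).

Projection onto a convex cone gives $|\hat\theta|\le|\theta_0|$. It also gives $(\theta_0-\hat\theta)^\top y\le0$ for $y$ in the cone, with equality at $y=\hat\theta$. That is,

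$$B^\top k\le\hat\theta^\top\sigma^\top k\quad(k\in K),\qquad B^\top\kappa=|\hat\theta|^2. \tag{5}$$

Any $\theta$ satisfying the inequalities in (5) has $\theta^\top\hat\theta\ge B^\top\kappa=|\hat\theta|^2$, and so $|\theta|^2\ge|\hat\theta|^2+|\theta-\hat\theta|^2$. Hence $\hat\theta$ is the minimal price of risk of HZ. Define

$$a(t):=\int_0^t|\hat\theta|^2ds,\qquad Y(t):=\int_0^t\hat\theta^\top dW+a(t),\qquad N:=S_0e^{Y-a/2},\qquad \rho:=\frac1{N(T)} .$$

Then $N$ is their numéraire portfolio and $\rho$ is their minimal pricing kernel. It is lognormal if $\tau:=a(T)>0$, and constant otherwise.

Put $dQ=S_0(T)\rho\,dP$. By Girsanov's theorem, $\tilde W=W+\int\hat\theta\,dt$ is a $Q$-Brownian motion. So under $Q$ the process $Y=\int\hat\theta^\top d\tilde W$ has independent centred Gaussian increments, with variances given by the increments of $a$.

By (5), the portfolio $\pi=\alpha\kappa$ with scalar $\alpha\ge0$ has

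$$d\bar x=(\alpha/S_0)\,dY. \tag{6}$$

Since $d(N/S_0)=(N/S_0)\,dY$, this portfolio holds the amount $\alpha$ in the fund $N$ and the rest in the bank.

**Theorem 4** *Suppose Assumption 5 holds.*

(i) *Every portfolio with initial wealth $x_0$ satisfies $E[\rho x(T)]\le x_0$.*

(ii) *Let $g:(0,\infty)\to\mathbb R$ be nonincreasing and bounded below, with $y_0:=E[\rho g(\rho)]<\infty$. Then $g(\rho)$ is attained from $y_0$ by a portfolio $\alpha\kappa$ with $\alpha\ge0$.*

*Proof.* (i) By (5), $\bar x$ is dominated by the $Q$-local martingale $x_0+\int S_0^{-1}\pi^\top\sigma\,d\tilde W$. The latter is therefore bounded below, and so is a supermartingale. Hence $E[\rho x(T)]=E_Q\bar x(T)\le x_0$.

(ii) If $\tau=0$, take $\alpha=0$. Otherwise write $g(\rho)/S_0(T)=f(Y(T))$, where $f$ is nondecreasing and bounded below. Let $\Gamma_s$ be the centred normal density with variance $s$, so that $\int|f|\,\Gamma_\tau<\infty$. Define

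$$u(s,y):=\int_{\mathbb R}f(z)\,\Gamma_{\tau-s}(z-y)\,dz,\qquad 0<s<\tau,\quad y\in\mathbb R .$$

Because $\tau-s<\tau$, the kernel and each of its derivatives are $O(\Gamma_\tau(z))$, locally uniformly in $(s,y)$. Thus $u$ is smooth and $u_s+\frac12u_{yy}=0$. Also $u_y\ge0$, because $f$ is nondecreasing.

Let $\xi(t)=E_Q[f(Y(T))\mid\mathcal F_t]$. This martingale starts at $y_0$ and is bounded below. It is continuous because the filtration is Brownian. The set $\{t:0<a(t)<\tau\}$ is an open interval $(t_0,t_1)$. The process $\xi$ is constant on $[0,t_0]$, since $Y(T)$ is $Q$-independent of $\mathcal F_{t_0}$. It is constant on $[t_1,T]$, since $Y(T)=Y(t_1)$. On $(t_0,t_1)$ we have $\xi=u(a,Y)$, and Itô's formula gives

$$d\xi=H\,dY,\qquad H:=u_y(a,Y)\ge0 .$$

Put $H=0$ elsewhere. Then $\int_0^TH^2da=\langle\xi\rangle_T<\infty$, and by continuity $\xi=y_0+\int H\,dY$ on all of $[0,T]$.

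Take $\alpha=S_0H$ and $\pi=\alpha\kappa\in K$. We have $|\sigma^\top\pi|^2dt=\alpha^2da$ and $B^\top\pi\,dt=\alpha\,da$, and both are a.s. integrable. By (6) the discounted wealth is $\xi$, so $\pi$ is a portfolio with terminal wealth $g(\rho)$. ∎

When $\tau>0$, the solutions in Section 3 therefore remain optimal in this market. Part (i) preserves the upper bounds, and part (ii) attains them.

## 5 Mutual Fund Theorem

The quantile model of HZ maximises a functional of $G\in\mathbb G$, subject to $\int_0^1q(1-z)G(z)\,dz=x_0$ and possibly further constraints. The cash flow associated with $G$ is $G(1-F(\rho))$.

**Theorem 5** *Suppose Assumption 5 holds and $\tau>0$. Each of the following is attained from $x_0$ by trading only $S_0$ and $N$, without ever shorting $N$:*

(i) *the cash flow of any feasible $G$ in the quantile model, and in particular any optimal cash flow of that model;*

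(ii) *any terminal wealth that is optimal, among all portfolios starting from $x_0$, for an agent satisfying Assumption 2.*

*Proof.* Since $\rho$ is lognormal, $0<F<1$ on $(0,\infty)$. So for $G\in\mathbb G$ the function $g=G(1-F(\cdot))$ is real-valued, nonincreasing and bounded below. Moreover $E[\rho g(\rho)]=\int_0^1q(1-z)G(z)\,dz$. Theorem 4(ii) gives (i).

Theorem 4 also supplies properties (a) and (b). By Proposition 1, an optimal wealth then has the form $G(1-F(\rho))$ and costs $x_0$, so (ii) follows in the same way. ∎

## 6 Conclusions

Yaari's criterion and the price are both integrals over the level sets of the wealth. Comparing them one level at a time reduces the model to finding the event with the best ratio of value to price. The mutual fund theorem needs just one further fact, that an increasing payoff of the Gaussian variable $Y(T)$ has a nonnegative hedge.

That last step depends on deterministic coefficients, and we make no claim about incomplete markets with random ones. Bernard and Sturm (2022) study general incomplete markets under additional assumptions on preferences.
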